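# Dense Subcodes of Generic Reed-Solomon Codes Achieve the Cut Bound in Large Characteristic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brakensiek, Gopi and Makam proved that generic Reed-Solomon codes achieve list-decoding capacity. Behind their theorem is an exact criterion for when a pattern of agreements with a received word forces several codewords to coincide. It has one inequality for each partition of the codewords, and no linear code of the same dimension does better. For non-linear codes, the only evident obstruction comes from partitions into two parts, that is, from cuts.

We show that cuts are the only obstruction, and that one subcode of a Reed-Solomon code handles all patterns at once. Let the field have characteristic at least $(2k)^{7/\varepsilon}$ and size $q$ at least doubly exponential in $n$. Then a random $[n,k]$-Reed-Solomon code contains, with high probability, $q^{(1-\varepsilon)k}$ codewords among which every pattern of minimum cut at least $k$ forces equality. For some patterns this is almost twice the rate available to linear codes. The subcode is list decodable from $n-k$ errors with list size $n-k+1$, and such subcodes match the exponent of the generalized Singleton bound for every radius and list size.

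The main tool is a counterpart of the GM-MDS theorem in which the coefficients of a linear dependency are prescribed and the evaluation points are unknown. Its key lemma also gives a short proof of the GM-MDS theorem itself.

## 1 Introduction

If any two codewords that agree in $k$ positions are equal, then a $q$-ary code has at most $q^k$ codewords. This is the Singleton bound, and Reed-Solomon codes meet it. List decoding raises the same question for several codewords, each agreeing with a received word on its own set of positions.

**Definition 1.1.** A *pattern* is a tuple $\mathcal A=(A_1,\dots,A_s)$ of subsets of $[n]$, with $s\ge2$. A code $C\subseteq\Sigma^n$ *excludes* $\mathcal A$ if, whenever $y\in\Sigma^n$ and $c_1,\dots,c_s\in C$ are such that each $c_i$ agrees with $y$ on $A_i$, we have $c_1=\dots=c_s$.

For $I\subseteq[s]$, write $A(I)=\bigcup_{i\in I}A_i$.

**Definition 1.2.** A *cut* of $\mathcal A$ is a set $A(I)\cap A([s]\setminus I)$ with $\emptyset\ne I\subsetneq[s]$. The smallest size of a cut is denoted $\kappa(\mathcal A)$. The pattern is *$k$-connected* if $\kappa(\mathcal A)\ge k$.

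If two distinct codewords agree on a cut, we can use one of them for all $i\in I$ and the other for all $i\notin I$. So every $q$-ary code that excludes $\mathcal A$ obeys the *cut bound*
$$|C|\le q^{\kappa(\mathcal A)}.\tag{1}$$
The Singleton bound is the case $s=2$.

### 1.1 Subcodes of Reed-Solomon Codes

For distinct $\alpha_1,\dots,\alpha_n$ in a field $\mathbb F$ and a set $S\subseteq\mathbb F$, let
$$\mathrm{RS}_k(\alpha,S)=\Big\{\big(f(\alpha_1),\dots,f(\alpha_n)\big): f=\sum_{a=0}^{k-1}f_ax^a,\ f_a\in S\Big\}.$$
With $S=\mathbb F$ this is the $[n,k]$-Reed-Solomon code. It is called *generic* if the $\alpha_j$ are indeterminates, and *random* if they are uniformly random distinct elements of a finite field.

Brakensiek, Gopi and Makam [BGM23] proved the conjecture of Shangguan and Tamo [ST20] that generic Reed-Solomon codes achieve list-decoding capacity. In the hypergraph formulation of [AGG+23], the underlying fact is that a generic $[n,k]$-Reed-Solomon code excludes $\mathcal A$ whenever
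$$\sum_{h=1}^r|A(P_h)|-|A([s])|\ \ge\ (r-1)k\quad\text{for all partitions }P_1\sqcup\dots\sqcup P_r=[s].\tag{2}$$
Counting equations and unknowns shows that (2) is necessary for every linear code of dimension $k$.

The inequalities with $r=2$ say that $\mathcal A$ is $k$-connected. The others can be much stronger. For example, split $[n]$ into $s\ge3$ equal blocks arranged in a cycle, and let $A_i$ be the union of blocks $i$ and $i+1$. A linear code that excludes this pattern has rate at most $1/(s-1)$, while (1) allows rate $2/s$.

**Question 1.3.** Can a single code approach the cut bound for all $k$-connected patterns? Can it be found inside a Reed-Solomon code?

**Definition 1.4.** A code is *$k$-cut-MDS* if it excludes every $k$-connected pattern, with any number of sets.

Our main theorem answers both parts of the question when the characteristic is large.

**Theorem 1.5.** *Let $2\le k\le n$ and $0<\varepsilon<1$. Let $\mathbb F$ be a finite field whose characteristic $p$ and size $q$ satisfy*
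$$p\ge(2k)^{7/\varepsilon},\qquad \log_2q\ge(6k/\varepsilon)^{4n+2}.$$
*With probability at least $1-q^{-\varepsilon/12}$ over random distinct $\alpha_1,\dots,\alpha_n\in\mathbb F$, there is $S\subseteq\mathbb F$ with $|S|\ge q^{1-\varepsilon}$ such that $\mathrm{RS}_k(\alpha,S)$ is $k$-cut-MDS.*

The subcode has at least $q^{(1-\varepsilon)k}$ codewords. By (1), it excludes every pattern that is excluded by *any* $q$-ary code with more than $q^{k-1}$ codewords, even a non-linear code designed for that pattern alone. In other words, an arbitrarily small loss in rate removes all conditions with $r\ge3$ from (2).

**Corollary 1.6.** *Let $C\subseteq\Sigma^n$ be $k$-cut-MDS. For all $L\ge1$, all $y\in\Sigma^n$ and all distinct $c_0,\dots,c_L\in C$, the Hamming distances satisfy*
$$\sum_{i=0}^L\operatorname{dist}(c_i,y)\ge L(n-k+1).\tag{3}$$
*In particular, $C$ is list decodable from $n-k$ errors with list size $n-k+1$.*

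*Moreover, fix $n,t,L$ with $(L+1)t<Ln$. As $q\to\infty$, the largest $q$-ary code of length $n$ that is list decodable from $t$ errors with list size $L$ has $q^{\,n-\lfloor(L+1)t/L\rfloor+o(1)}$ codewords.*

For the full generic code, [BGM23] gives $L(n-k)+1$ on the right side of (3). For a given $L$, the improvement is at most one error. That error closes the gap to capacity: at radius $n-k$, the full code over a large field has lists of size $\binom nk$.

#### 1.1.1 Previous Work

The generalized Singleton bound of [ST20] states that a code which is list decodable from $t\le Ln/(L+1)$ errors with list size $L$ has at most $Lq^{n-\lfloor(L+1)t/L\rfloor}$ codewords. Generic Reed-Solomon codes attain this exponent when $L$ divides $t$. Goldberg, Shangguan and Tamo [GST21] showed that non-linear codes can beat linear ones when it does not, and attained the exponent for $L=2$ using hypergraphs of Alon and Shapira [AS06]. The recent decoding algorithms of [BCP+26, Jer26] concern full Reed-Solomon codes at a fixed positive gap to capacity.

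The work closest to ours is by Vrana and Christandl [VC16]. In the language of tensors, they show that edge connectivity is the right exponent for any *one* hypergraph. Their construction is built for that hypergraph, from an orthogonal representation of its line graph. Alon, Efremenko and Sudakov [AES17] use Behrend-type sets in the related problem of testing equality on a fixed graph.

Many patterns must be avoided simultaneously in perfect hashing. The optimal exponent there was determined by Wei and Ge [WG26], following [WZG23]. In the patterns that matter for hashing, each coordinate lies in only two sets.

| Work | Code | What is excluded |
|---|---|---|
| [BGM23] | generic Reed-Solomon | all patterns satisfying (2) |
| [AS06, GST21] | non-linear | bad lists of three codewords |
| [VC16] | depends on the pattern | one $k$-connected pattern |
| [WZG23, WG26] | non-linear | violations of perfect hashing |
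| Theorem 1.5 | subcode of a random Reed-Solomon code | all $k$-connected patterns |

### 1.2 A GM-MDS Theorem with Prescribed Coefficients

The proof in [BGM23] rests on the GM-MDS theorem, conjectured in [DSY14] and proved in [Lov18, YH19]. After passing to a maximal zero pattern and taking complements, it reads as follows.

**Theorem 1.7 (GM-MDS).** *Let $B_1,\dots,B_m\subseteq[n]$ have size $k$, with $|B(I)|\ge k+|I|-1$ for all nonempty $I$. Over any field $\mathbb F$, the functions $1/\prod_{j\in B_i}(x-T_j)$ are linearly independent over $\mathbb F(T_1,\dots,T_n)$.*

We need a statement in the opposite direction. We fix the coefficients of a dependency and look for evaluation points at which it holds.

**Definition 1.8.** A *$k$-relation* on $\mathcal A$ consists of a point $\beta\in\mathbb C^n$ and vectors $\lambda_1,\dots,\lambda_s\in\mathbb C^n$ with $\operatorname{supp}(\lambda_i)\subseteq A_i$, such that
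$$\sum_{i=1}^s\lambda_i=0,\qquad\sum_{j=1}^n\lambda_{ij}\beta_j^a=0\quad(i\in[s],\ 0\le a\le k-2).\tag{4}$$
Its *weights* are $w_i=\sum_j\lambda_{ij}\beta_j^{k-1}$. The relation is *positive* if $w_2,\dots,w_s$ are positive real numbers.

The $\beta_j$ are not required to be distinct. The weight vector always lies in the hyperplane $H_s=\{w\in\mathbb C^s:\sum_iw_i=0\}$.

**Theorem 1.9.** *For $2\le k\le n$ and any pattern $\mathcal A$, the following are equivalent.*

- *(a) $\mathcal A$ is $k$-connected.*
- *(b) Every vector in some dense Zariski-open subset of $H_s$ is the weight vector of a $k$-relation on $\mathcal A$.*
- *(c) $\mathcal A$ has a positive $k$-relation.*
- *(d) For some $q\ge2$, some $q$-ary code with more than $q^{k-1}$ codewords excludes $\mathcal A$.*

*Proof.* Section 3 shows that (a) implies (b). Real vectors with $w_2,\dots,w_s>0$ are Zariski dense in $H_s$, so (b) implies (c). Proposition 4.3 with $\varepsilon<1/k$ shows that (c) implies (d). Finally, (d) implies (a) by (1). ∎

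The point $\beta$ may have to be special. The triples $\{1,2,3\},\{1,5,6\},\{2,4,6\},\{3,4,5\}$ form a $3$-connected pattern. They also satisfy the hypothesis of Theorem 1.7, so they have no nonzero relation at a generic point.

### 1.3 Proof Overview

**A dimension bound.** Suppose all $m$ sets of a pattern have size $k$. If no proper sub-sum of the weights vanishes, then the weights determine $\beta$ up to $k$ degrees of freedom. The proof inspects one pole of a rational function. It can be viewed as an elementary case of Mori's bend-and-break principle [Mor79].

**Adding one set at a time.** We remove a set from a $k$-connected pattern and identify some of its coordinates, keeping the pattern $k$-connected. A relation on the smaller pattern lifts to a relation in which the removed set has weight zero. Near it, all relations form a variety of dimension at least $m+k-1$. Those in which that weight stays zero have dimension at most $m+k-2$. So the weight can be made nonzero.

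**One subcode for all patterns.** A positive relation expresses a coefficient of one message as a convex combination of the corresponding coefficients of the others. As in Behrend's construction [Beh46], this forces equality when the coefficients lie on a sphere.

Different patterns need different points $\beta$. We therefore keep the evaluation points symbolic, and take the coefficients to be vectors of polynomials with a common Gram matrix. Their Taylor coefficients at *every* complex point then lie on spheres. Expanding at a different point for each pattern parallels the use of different digit expansions for different equations in [Ruz93, AFS01, WZG23].

### 1.4 Further Applications and Connections

#### 1.4.1 A Short Proof of the GM-MDS Theorem

Our arguments do not use Theorem 1.7. Instead, the dimension bound implies it in a few lines, in every characteristic (Section 5.1).

#### 1.4.2 Constant-size Alphabets

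If we give up the Reed-Solomon structure and bound the number of sets, the advantage over linear codes persists for long codes over a fixed alphabet.

**Corollary 1.10.** *For all $s\ge2$ and $0<\varepsilon<\rho\le1$, there is an infinite family of codes over a fixed alphabet, of rate at least $\rho-\varepsilon$, in which the code of length $n$ excludes every pattern $\mathcal A$ with at most $s$ sets and $\kappa(\mathcal A)\ge\rho n$.*

#### 1.4.3 Perfect Hash Families

Suppose that every coordinate has a repeated symbol among $u$ distinct codewords of a $k$-cut-MDS code. Taking $y_j$ to be such a symbol, (3) gives $n\le(u-1)(k-1)$. So for $k=\lceil n/(u-1)\rceil$ the code is a $u$-perfect hash family. This recovers the exponent of [WG26] with subcodes of Reed-Solomon codes.

#### 1.4.4 Some Loss Is Necessary

**Proposition 1.11.** *For fixed $2\le k<n$, a $q$-ary $k$-cut-MDS code of length $n$ has $o(q^k)$ codewords.*

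### 1.5 Open Questions

**Field size.** Our fields are doubly exponential in $n$, whereas those of [BGM23] are singly exponential for a fixed list size. Does Theorem 1.5 hold with $\log q=\mathrm{poly}(n,1/\varepsilon)$?

**Small characteristic.** Condition (2) does not depend on the characteristic, but our proof does. For $n=3$ and $k=2$, a cut-MDS subcode is a corner-free subset of $\mathbb F\times\mathbb F$. In fixed characteristic, must cut-MDS subcodes with $2\le k<n$ lose a fixed power of $q$?

### Notation

Logarithms are to base 2, and $0^0=1$. A vector with at least two entries is *indecomposable* if its entries sum to zero and no nonempty proper subset of them does.

We use three standard facts over an algebraically closed field [Har77].

- Imposing $e$ polynomial equations on an irreducible affine variety of dimension $d$ leaves only components of dimension at least $d-e$.
- If all fibers of a morphism have dimension at most $k$, then the dimension of the source exceeds that of the image by at most $k$.
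- The image of a morphism contains a dense open subset of its closure.

### Organization

Section 2 contains the combinatorial reduction, and Section 3 constructs relations with prescribed weights. Section 4 proves Theorem 1.5 and Corollary 1.6. Section 5 proves the remaining statements of Section 1.4.

## 2 Removing a Set from a Connected Pattern

The next lemma is a hypergraph form of Lovász's splitting-off theorem. More general versions are due to Bernáth and Király [BK09] and to Bérczi, Chandrasekaran, Király and Kulkarni [BCKK24]. We include a proof of the case we need. A set *crosses* $X$ if it meets both $X$ and its complement.

**Lemma 2.1.** *Let $|V|\ge2$, and let $E,F$ be finite multisets of nonempty subsets of the finite set $V$. Suppose that*
$$b(X):=\#\{e\in E: e\text{ crosses }X\}+\#\{f\in F: f\text{ meets }X\}\ge k$$
*for all $\emptyset\ne X\subsetneq V$. Then $F$ can be partitioned into groups so that, after each group is replaced by its union, every such $X$ is crossed by at least $k$ sets, counting both the members of $E$ and these unions.*

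*Proof.* We use induction on $|V|+|F|$. Given a grouping, let $d(X)$ be the resulting number of sets crossing $X$. Like any hypergraph cut function, $d$ is submodular and satisfies $d(X)=d(V\setminus X)$.

*Case 1: some $Y\subsetneq V$ has $|Y|\ge2$ and $b(Y)=k$.* Contracting $Y$ to one vertex preserves the hypothesis. Take the grouping given by induction and use it on $V$. Then $d(X)\ge k$ whenever $X$ contains $Y$ or is disjoint from it.

Every group crossing $Y$ contains a member of $F$ that meets $Y$, so $k\le d(Y)\le b(Y)=k$. Equality means that the members of $F$ meeting $Y$ lie in different groups, and that each of these groups reaches outside $Y$. Hence $d(X)\ge b(X)\ge k$ for all nonempty $X\subseteq Y$.

It remains to treat sets $X$ such that both $X$ and $V\setminus X$ meet $Y$. Replacing $X$ by its complement if necessary, assume $X\cup Y\ne V$. Then
$$d(X)\ge d(X\cap Y)+d(X\cup Y)-d(Y)\ge k.$$

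*Case 2: there is no such $Y$, and two members of $F$ are disjoint.* Replace these two by their union. This lowers $b(X)$ by one if $X$ meets both, and otherwise leaves it unchanged. A set meeting both has at least two elements, so it had $b(X)\ge k+1$. The hypothesis is preserved, and induction applies.

*Case 3: the members of $F$ pairwise intersect.* Make each its own group. The sets $X$ and $V\setminus X$ cannot both contain a member of $F$, so by symmetry assume that $X$ contains none. Then $d(X)=b(X)\ge k$. ∎

Call a pattern $(B_1,\dots,B_m)$ *$k$-uniform* if all its sets have size $k$ and their union is $[n]$. Repeated sets are allowed. If such a pattern is $k$-connected, then the cuts with $|I|=1$ show that
$$\text{every }j\in[n]\text{ lies in at least two of the }B_i.\tag{5}$$

**Corollary 2.2.** *Let $(B_1,\dots,B_m)$ be $k$-uniform and $k$-connected, with $m\ge3$. There is a surjection $\pi:[n]\to[n']$, which identifies only elements of $B_m$ with one another, such that $(\pi(B_1),\dots,\pi(B_{m-1}))$ is $k$-uniform and $k$-connected.*

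*Proof.* Let $V=[m-1]$ and $e_j=\{i\in V:j\in B_i\}$, which is nonempty by (5). Put $e_j$ in $F$ if $j\in B_m$, and in $E$ otherwise. Then $b(X)=|B(X)\cap B([m]\setminus X)|\ge k$.

Let $\pi$ identify the coordinates within each group given by Lemma 2.1. The cuts of the new pattern have sizes $d(X)\ge k$. In particular $|\pi(B_i)|\ge k$, so $|\pi(B_i)|=k$. These sets cover $[n']$ by (5). ∎

## 3 Relations with Prescribed Weights

In this section we prove that (a) implies (b) in Theorem 1.9. For a $k$-uniform pattern and a point $\beta$, write $P_i(x)=\prod_{j\in B_i}(x-\beta_j)$.

### 3.1 A Dimension Bound

**Lemma 3.1.** *Let $\mathbb K$ be an algebraically closed field, let $(B_1,\dots,B_m)$ be $k$-uniform, and let $w\in\mathbb K^m$ be indecomposable. Then*
$$V_w=\Big\{\beta\in\mathbb K^n:\ \sum_{i=1}^m\frac{w_i}{P_i(x)}=0\text{ in }\mathbb K(x)\Big\}$$
*is an algebraic set of dimension at most $k$.*

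*Proof.* After clearing denominators, the condition is $\sum_iw_i\prod_{j\notin B_i}(x-\beta_j)=0$. The coefficient of each power of $x$ is homogeneous in $\beta$. So $V_w$ is a cone, and each of its components contains the origin. It is therefore enough to show that the $k$ equations $\beta_j=0$, for $j\in B_1$, cut $V_w$ down to the origin.

Let $\beta\in V_w$ vanish on $B_1$, and let $I$ be the set of $i$ such that $\beta$ vanishes on $B_i$. The function $x^k/P_i(x)$ has no pole at $0$. Its value there is $1$ if $i\in I$, and $0$ otherwise. Hence $\sum_{i\in I}w_i=0$. Since $1\in I$ and $w$ is indecomposable, $I=[m]$. The sets cover $[n]$, so $\beta=0$. ∎

### 3.2 Uniform Patterns

Fix a $k$-uniform, $k$-connected pattern $(B_1,\dots,B_m)$. Its $k$-relations form an algebraic set $\mathcal X\subseteq\mathbb C^{n+mk}$. In (4), the equations for $i=m$ follow from the others. So $\mathcal X$ is defined by $n+(m-1)(k-1)$ equations, and
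$$\text{every component of }\mathcal X\text{ has dimension at least }m+k-1.\tag{6}$$

Every point of $\mathcal X$ satisfies
$$\sum_{j\in B_i}\frac{\lambda_{ij}}{x-\beta_j}=\frac{w_i}{P_i(x)}\qquad(i\in[m]).\tag{7}$$
Indeed, by (4) the left side has expansion $w_ix^{-k}+O(x^{-k-1})$ at infinity. Its product with $P_i$ is a polynomial, which must then be the constant $w_i$.

For $I\subseteq[m]$, let $\mathcal X_I$ be the set of relations whose weights vanish outside $I$ and are indecomposable on $I$.

**Lemma 3.2.** *Suppose $|I|\ge\max(2,m-1)$. Then the relations in $\mathcal X_I$ with any given weight vector form a set of dimension at most $k$. Consequently, $\dim\mathcal X_I\le|I|-1+k$.*

*Proof.* Summing (7) over $i$ gives $\sum_{i\in I}w_i/P_i=0$. By (5), the sets indexed by $I$ cover $[n]$. So Lemma 3.1 confines $\beta$ to a set of dimension at most $k$.

We claim that $\beta$ and $w$ determine the $\lambda_i$. For $i\in I$ we have $w_i\ne0$. The left side of (7) has only simple poles, so the $\beta_j$ with $j\in B_i$ are distinct, and the $\lambda_{ij}$ are the residues of $w_i/P_i$. At most one $\lambda_i$ remains, and it is determined by $\sum_i\lambda_i=0$.

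The last assertion follows because the weights lie in a space of dimension $|I|-1$. ∎

**Proposition 3.3.** *Every $k$-uniform, $k$-connected pattern has a $k$-relation with indecomposable weights. Moreover, the weight vectors of its $k$-relations contain a dense open subset of $H_m$.*

*Proof.* We prove the first statement by induction on $m$. If $m=2$, then $B_1=B_2$. Take distinct $\beta_j$ and $\lambda_{1j}=-\lambda_{2j}=1/P_1'(\beta_j)$. By partial fractions, this is a relation with weights $(1,-1)$.

Let $m\ge3$, and take $\pi$ from Corollary 2.2. By induction, the smaller pattern has a relation $(\beta',\lambda')$ with indecomposable weights $w'$. Define
$$\beta_j=\beta'_{\pi(j)},\qquad\lambda_{ij}=\lambda'_{i,\pi(j)}\quad(i<m,\ j\in B_i),\qquad\lambda_m=-\sum_{i<m}\lambda_i.$$
If $j\notin B_m$, then $j$ is the only preimage of $\pi(j)$, so $\lambda_{mj}=-\sum_{i<m}\lambda'_{i,\pi(j)}=0$. Thus $\lambda_m$ is supported on $B_m$.

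For $i<m$, the map $\pi$ is injective on $B_i$. So each sum $\sum_j\lambda_{ij}\beta_j^a$ equals the corresponding sum for $(\beta',\lambda')$. We have therefore constructed a point of $\mathcal X$ with weights $(w',0)$.

Let $\mathcal U\subseteq\mathcal X$ be the open set on which $\sum_{i\in J}w_i\ne0$ for all $\emptyset\ne J\subsetneq[m-1]$. It contains the point just constructed, so $\dim\mathcal U\ge m+k-1$ by (6). The points of $\mathcal U$ with $w_m=0$ lie in $\mathcal X_{[m-1]}$, which has dimension at most $m+k-2$ by Lemma 3.2. Hence some point of $\mathcal U$ has $w_m\ne0$.

The weights of this point are indecomposable. Given $\emptyset\ne J\subsetneq[m]$, we may pass to the complement and assume $m\notin J$. Then either $J\subsetneq[m-1]$, or the sum over $J$ is $-w_m$. In both cases the sum is nonzero. This completes the induction.

Now $\mathcal X_{[m]}$ is a nonempty open subset of $\mathcal X$, so it has dimension at least $m+k-1$. By Lemma 3.2, its image in $H_m$ has dimension at least $m-1=\dim H_m$. The image therefore contains a dense open subset. ∎

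### 3.3 General Patterns

*Proof that (a) implies (b) in Theorem 1.9.* Coordinates outside $A([s])$ play no role, so assume $A([s])=[n]$. Since $\mathcal A$ is $k$-connected, every $A_i$ has at least $k$ elements. Form a $k$-uniform pattern with one set $B$ for each pair $(i,B)$ such that $B\subseteq A_i$ and $|B|=k$. Let $m$ be the number of pairs.

We check that this pattern is $k$-connected. Divide the pairs into two nonempty classes. If no index $i$ occurs in both, the resulting cut is a cut of $\mathcal A$.

Otherwise, take an $i$ that occurs in both, and let $U_1,U_2\subseteq A_i$ be the unions of its sets in the two classes. Each has at least $k$ elements. If there were $j_1\in A_i\setminus U_1$ and $j_2\in A_i\setminus U_2$, then a $k$-subset of $A_i$ containing both would belong to neither class. (Here we use $k\ge2$.) So one of $U_1,U_2$ equals $A_i$, and $|U_1\cap U_2|\ge k$.

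Given a relation on the uniform pattern, the vectors $\lambda_i=\sum_B\lambda_{(i,B)}$ form a relation on $\mathcal A$ with weights $w_i=\sum_Bw_{(i,B)}$. This linear map $H_m\to H_s$ is surjective, so (b) follows from Proposition 3.3. ∎

## 4 Applications to List Decoding: Proof of Theorem 1.5

### 4.1 Generic Reed-Solomon Codes

We first work at the special point supplied by a positive relation. Equip $\mathbb C^D$ with its Hermitian norm.

**Lemma 4.1.** *Let $(\beta,\lambda)$ be a positive $k$-relation on $\mathcal A$. For $i\in[s]$, let $g_i(x)=\sum_{a<k}g_{i,a}x^a$, where all the vectors $g_{i,a}\in\mathbb C^D$ have the same norm. If $g_i(\beta_j)=g_{i'}(\beta_j)$ whenever $j\in A_i\cap A_{i'}$, then $g_1=\dots=g_s$.*

*Proof.* Suppose not, and let $a$ be the largest index for which $g_{1,a},\dots,g_{s,a}$ are not all equal. The polynomial $h_i=x^{k-1-a}(g_i-g_1)$ has degree at most $k-1$, and its coefficient of $x^{k-1}$ is $g_{i,a}-g_{1,a}$. For each $j$, the value $h_i(\beta_j)$ is the same for all $i$ with $j\in A_i$. The two parts of (4) now give
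$$0=\sum_j\sum_i\lambda_{ij}h_i(\beta_j)=\sum_{i\ge2}w_i(g_{i,a}-g_{1,a}).$$
Take the real part of the inner product with $g_{1,a}$. Vectors $u,v$ of equal norm satisfy $\operatorname{Re}\langle u-v,v\rangle=-\frac12\|u-v\|^2$, so
$$\sum_{i\ge2}w_i\|g_{i,a}-g_{1,a}\|^2=0.$$
These weights are positive, which contradicts the choice of $a$. ∎

Let $R=\mathbb Z[T_1,\dots,T_n]$. Write an element of $R^D$ as $b=\sum_\nu b_\nu T^\nu$ with $b_\nu\in\mathbb Z^D$. Its *Gram matrix* is $(\langle b_\nu,b_{\nu'}\rangle)_{\nu,\nu'}$.

**Proposition 4.2.** *Let all elements of $\mathcal S\subseteq R^D$ have the same Gram matrix $\Gamma$, and let $\mathcal A$ have a positive $k$-relation. Let $f_i(x)=\sum_{a<k}f_{i,a}x^a$ with $f_{i,a}\in\mathcal S$. If $f_i(T_j)=f_{i'}(T_j)$ whenever $j\in A_i\cap A_{i'}$, then $f_1=\dots=f_s$.*

*Proof.* Let $(\beta,\lambda)$ be a positive relation, and substitute $T_j=\beta_j+U_j$. Suppose the $f_i$ are not all equal. Choose a monomial $U^\mu$ of least total degree whose coefficients in $f_1,\dots,f_s$ are not all equal. Call these coefficients $g_i(x)=\sum_ag_{i,a}x^a$, where $g_{i,a}\in\mathbb C^D$.

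The differences $f_{i,a}-f_{i',a}$ contain no monomials of lower degree. So the coefficient of $U^\mu$ in
$$f_i(T_j)-f_{i'}(T_j)=\sum_a(f_{i,a}-f_{i',a})(\beta_j+U_j)^a$$
is $g_i(\beta_j)-g_{i'}(\beta_j)$. It vanishes for $j\in A_i\cap A_{i'}$.

Let $\theta_\nu$ be the coefficient of $U^\mu$ in $(\beta+U)^\nu$. For $b\in\mathcal S$, the coefficient of $U^\mu$ in $b$ is $\sum_\nu\theta_\nu b_\nu$. Its squared norm is $\sum_{\nu,\nu'}\theta_\nu\overline{\theta_{\nu'}}\Gamma_{\nu\nu'}$, which does not depend on $b$. So all the $g_{i,a}$ have the same norm. By Lemma 4.1 the $g_i$ are equal, a contradiction. ∎

### 4.2 Random Reed-Solomon Codes

**Proposition 4.3.** *Under the hypotheses of Theorem 1.5, with probability at least $1-q^{-\varepsilon/12}$ there is $S\subseteq\mathbb F$ with $|S|\ge q^{1-\varepsilon}$ such that $\mathrm{RS}_k(\alpha,S)$ excludes every pattern that has a positive $k$-relation.*

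Since (a) implies (c) in Theorem 1.9, this proves Theorem 1.5.

*Proof.* Set
$$r=\lceil5/\varepsilon\rceil,\qquad N=rk,\qquad M=N^n,\qquad Q=(2k)^r,\qquad\ell=\log q.$$
Then $6\le r\le6/\varepsilon$, and the hypotheses give $p>kQ$ and $\ell\ge r^2M^4$. Using $\log\ell\le\sqrt\ell$ and $3\log(2k)\le M^2$, we obtain
$$M^2\log\ell\le\ell/r,\qquad3M^2\log Q\le\ell/r.\tag{8}$$
Let $D$ be the largest integer with $Q^{DM(1+1/r)^2}\le q^{1-1/r}$. Then $D\le\ell$, and $D\ge1$ by (8). By maximality, $Q^{(D+1)M}\ge q^{1-3/r}$.

*Choosing the Gram matrix.* Consider the elements of $R^D$ that have degree less than $N$ in each variable and all integer coefficients in $\{0,\dots,Q-1\}$. There are $Q^{DM}$ of them, and they have at most $(DQ^2)^{M^2}$ different Gram matrices. Let $\mathcal S$ be a largest class with a common Gram matrix. By (8),
$$|\mathcal S|\ge\frac{q^{1-3/r}}{Q^M(DQ^2)^{M^2}}\ge\frac{q^{1-3/r}}{(\ell Q^3)^{M^2}}\ge q^{1-5/r}\ge q^{1-\varepsilon}.$$

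*Mapping to the field.* Let $\Delta_j\subseteq R^D$ consist of the elements that have degree less than $N+k$ in $T_j$, degree less than $N$ in the other variables, and all coefficients of absolute value less than $kQ$. If $f,f'$ have degree less than $k$ and coefficients in $\mathcal S$, then $f(T_j)-f'(T_j)\in\Delta_j$. Since $2kQ=Q^{1+1/r}$,
$$|\Delta_j|\le(2kQ)^{DM(1+1/r)}\le q^{1-1/r}.$$

Choose $\alpha\in\mathbb F^n$ and $\xi\in\mathbb F^D$ uniformly and independently. For $b=(b^{(1)},\dots,b^{(D)})\in R^D$, define
$$\varphi(b)=\sum_{d=1}^D\xi_d\,b^{(d)}(\alpha).$$
This map is additive and satisfies $\varphi(T_jb)=\alpha_j\varphi(b)$. Call $(\alpha,\xi)$ *good* if $\varphi$ vanishes on no nonzero element of $\Delta_1\cup\dots\cup\Delta_n$.

Since $p>kQ$, for each such element $b$ the expression $\varphi(b)$ is a nonzero polynomial in $(\alpha,\xi)$, of degree at most $2nN$. By the Schwartz-Zippel lemma and a union bound, the probability that $(\alpha,\xi)$ is not good is at most
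$$2n^2Nq^{-1/r}\le M^2q^{-1/r}\le q^{-1/(2r)}\le q^{-\varepsilon/12}.$$
So at least a $1-q^{-\varepsilon/12}$ fraction of all $\alpha$ belong to a good pair. Each such $\alpha$ has distinct entries, because $(T_j-T_{j'},0,\dots,0)\in\Delta_1$. Conditioning on distinct entries can therefore only increase this fraction.

*The subcode.* Fix a good pair and let $S=\varphi(\mathcal S)$. Differences of elements of $\mathcal S$ lie in $\Delta_1$, so $|S|=|\mathcal S|$. Every codeword of $\mathrm{RS}_k(\alpha,S)$ has the form $(\varphi(f(T_j)))_{j\in[n]}$, where $f$ has degree less than $k$ and coefficients in $\mathcal S$.

If the codewords of $f$ and $f'$ agree in position $j$, then $f(T_j)=f'(T_j)$, because the pair is good. Proposition 4.2 now shows that the code excludes every pattern with a positive $k$-relation. ∎

### 4.3 List Decoding at Capacity

*Proof of Corollary 1.6.* Let $A_i$ be the set of positions where $c_i$ agrees with $y$. For nonempty $I\subseteq\{0,\dots,L\}$, let $\omega(I)=\sum_{i\in I}|A_i|-|A(I)|$. We show by induction on $|I|$ that $\omega(I)\le(|I|-1)(k-1)$.

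This is clear if $|I|=1$. If $|I|\ge2$, then $(A_i)_{i\in I}$ is not $k$-connected, since the codewords are distinct. So $I=I_1\sqcup I_2$ with both parts nonempty and $|A(I_1)\cap A(I_2)|\le k-1$. The claim follows from
$$\omega(I)=\omega(I_1)+\omega(I_2)+|A(I_1)\cap A(I_2)|.$$
Applied to all indices, it gives $\sum_i|A_i|\le n+L(k-1)$, which is (3).

Thus $C$ is list decodable from $t$ errors with list size $L$ whenever $(L+1)t<L(n-k+1)$. This holds for $t=n-k$ and $L=n-k+1$.

Given $n,t,L$, it also holds for $k=n-\lfloor(L+1)t/L\rfloor$. If $k=1$, use the repetition code, which is $1$-cut-MDS. If $k\ge2$, apply Theorem 1.5 over a prime field of size between $q/2$ and $q$, with $\varepsilon$ arbitrarily small. This gives $q^{k-o(1)}$ codewords. The generalized Singleton bound gives the upper bound $Lq^k$. ∎

## 5 Proofs of the Further Applications

### 5.1 The GM-MDS Theorem

*Proof of Theorem 1.7.* Suppose the functions are dependent. Pass to a minimal dependent subfamily and relabel, so that it is $B_1,\dots,B_m$ with union $[n]$. Write the dependency as $\sum_i\psi_i(x)=0$, where $\psi_i$ is a nonzero multiple of $1/\prod_{j\in B_i}(x-T_j)$.

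Let $z$ be a new indeterminate, and set $w_i=\psi_i(z)/\psi_1(z)$ and $\beta_j=1/(T_j-z)$. By minimality, $w$ is indecomposable. Substituting $x=z+1/u$ gives $x-T_j=(z-T_j)(u-\beta_j)/u$, so the dependency becomes
$$\sum_i\frac{w_i}{\prod_{j\in B_i}(u-\beta_j)}=0.$$
By Lemma 3.1, the $\beta_j$ generate an extension of $\mathbb F(w)$ of transcendence degree at most $k$. Since $w_1=1$ and $\sum_iw_i=0$, the field $\mathbb F(w)$ has transcendence degree at most $m-2$ over $\mathbb F$. The $\beta_j$ are algebraically independent over $\mathbb F$, so $n\le k+m-2$. This contradicts the hypothesis $n\ge k+m-1$. ∎

### 5.2 Constant-size Alphabets

*Proof of Corollary 1.10.* We use the expander construction of Alon, Edmonds and Luby [AEL95]. Choose $0<\delta<1/2$ with $\delta+h(\delta)\le\varepsilon/4$, where $h$ is the binary entropy function.

For a suitable large $d$, there are $d$-regular bipartite graphs with $n$ vertices on each side, for infinitely many $n$, whose second singular value is at most $\sigma d$, where $2^s(2\sigma/\varepsilon)^2<\delta$. Let $k=\lceil(\rho-\varepsilon/2)d\rceil$, which we may assume is at least $2$.

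Theorem 1.5 gives a $k$-cut-MDS code $C_0\subseteq\mathbb F_q^d$ of size at least $q^{(1-\varepsilon/4)k}$. The Gilbert-Varshamov bound gives an outer code of length $n$ over the alphabet $C_0$, with rate at least $1-\varepsilon/4$ and distance at least $\delta n$. To encode, each left vertex writes its outer symbol on its $d$ edges, and each right vertex outputs the $d$ labels it receives. The alphabet has size $q^d$, and the rate is at least $(1-\varepsilon/4)^2(\rho-\varepsilon/2)\ge\rho-\varepsilon$.

Let $\mathcal A$ be a pattern on the right vertices with at most $s$ sets and $\kappa(\mathcal A)\ge\rho n$. For a cut $W$, let $\deg_W(v)$ be the number of edges from a left vertex $v$ to $W$. Then
$$\sum_v\big(\deg_W(v)-d|W|/n\big)^2\le\sigma^2d^2n,$$
so at most $(2\sigma/\varepsilon)^2n$ left vertices have $\deg_W(v)<k$.

There are fewer than $2^s$ cuts. Hence, outside a set of fewer than $\delta n$ left vertices, $\mathcal A$ induces a $k$-connected pattern on the $d$ incident edges. Codewords that agree with a common word according to $\mathcal A$ have equal outer symbols at all these vertices. By the distance of the outer code, they are equal. ∎

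### 5.3 Some Loss Is Necessary

*Proof of Proposition 1.11.* Consider the codewords with a given prefix of length $k-2$. Their next three symbols define a tripartite triple system on $3q$ points. Two distinct codewords share at most one point, since they cannot agree in $k$ positions.

If three triples spanned at most six points, they would meet pairwise in three distinct points, one in each part. The codewords would then agree with a common word on the sets $[k+1]\setminus\{j\}$, for $j=k-1,k,k+1$. This pattern is $k$-connected, so that cannot happen.

By the theorem of Ruzsa and Szemerédi [RS78], a triple system on $3q$ points with no three triples on six points has $o(q^2)$ triples. Summing over the $q^{k-2}$ prefixes completes the proof. ∎
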